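# Safe Function Approximation Ends at Lipschitz Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Q-uniform homomorphism has an unusual property: if it can represent the optimal action values, then fitting it to off-policy data recovers them, in every environment. We determine which other function classes are safe in this sense. A closed class with a bias term is safe for least-squares Q-iteration if and only if it is defined by constraints of the form $q(x)-q(x')\le d(x,x')$. We assume no linearity, convexity or smoothness.

The classification is robust. For a class of bounded oscillation, the error with which it approximates minima and maxima of its own members determines, up to a polynomial, the horizon and distribution shift at which it fails. A sign-symmetric class of capacity $p$ is either $2\varepsilon$-uniform on fewer than $6p$ cells, or it fails on a realizable problem whose horizon and distribution shift are polynomial in $\log(6p)/\varepsilon$.

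**Keywords:** homomorphism, state aggregation, fitted Q-iteration, realizability, off-policy learning.

## 1 Introduction

Reinforcement Learning (RL) in a large problem requires generalization. The standard method chooses a class of action-value functions and repeatedly fits it, by least squares, to one-step targets computed from its previous fit. This method can fail even when the class contains the optimal action-value function $Q^*$ and the data are unlimited. Counterexamples for particular classes have been known for thirty years [1, 3, 18].

State aggregation is the best-known exception [7, 18]. Hutter [8] showed that it works in arbitrary history-based environments, and Majeed and Hutter [11] extended this to state-action homomorphisms. Their Theorem 8 assumes only that $Q^*$ is nearly constant on each cell of the map. It concludes that the surrogate Markov Decision Process (MDP) has nearly the right values, for *every* weighting of the histories. The aggregated process need not be Markovian.

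Majeed and Hutter ask about extensions to Lipschitz conditions and to unstructured maps. Behind these questions is a larger one: how far does this kind of guarantee reach? A recent survey still singles out guarantees under realizability alone as what distinguishes abstractions from other approximators [9].

Existing theory approaches the matter through further assumptions or other algorithms. The usual analysis of fitted Q-iteration assumes that the class is nearly closed under the Bellman operator of the unknown environment [4, 12]. For linear policy evaluation there are exact conditions on each instance [15]. One can also reweight the data [10], or replace regression by a tournament [20]. To our knowledge, the classes for which the standard method is safe have not been identified.

**Contributions.** We identify them, exactly and approximately.

1. The safe classes are the Lipschitz balls of a possibly asymmetric distance (Theorem 5). In particular, the only safe linear spaces containing the constants are aggregations.
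2. One quantity, the *lattice defect*, controls when a class fails (Theorems 6 and 7). It depends only on the class, and the bounds do not depend on the number of states.
3. A symmetric class that distinguishes many more inputs than its capacity has a large defect (Theorem 8). This covers neural networks. The logarithmic dependence on capacity is optimal.

The main content is in the necessity statements. Sufficiency in the exact case follows from classical facts, which we credit where they are used.

Section 2 gives the setup and Section 3 an example. Section 4 defines the main quantities, Section 5 states the results, and Section 6 discusses them. Proofs are in Appendix A, lemmas in Appendix B, and notation in Appendix C.

## 2 Preliminaries

For a function $g$ and a distribution $\nu$ on a finite set, write $\nu g:=\sum_x\nu(x)g(x)$ and $\operatorname{osc}g:=\max g-\min g$. The symbols $\wedge$ and $\vee$ denote pointwise minimum and maximum, and $g_+:=g\vee0$. Inequalities between functions or distributions are pointwise.

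### 2.1 General Reinforcement Learning Framework

The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R\subset\mathbb R$ are finite, and $\mathcal H$ is the set of finite histories. An environment is any map $P:\mathcal H\times\mathcal A\to\Delta(\mathcal O\times\mathcal R)$. The discount factor is $\gamma\in[0,1)$, and the horizon is $H:=1/(1-\gamma)$.

Write $h'$ for the history that follows $(h,a)$. Then $Q^*$ is the unique bounded solution of

$$Q^*(h,a)=\mathbb E[r+\gamma V^*(h')\mid h,a],\qquad V^*(h)=\max_aQ^*(h,a).$$

Telescoping this equation gives, for any policy $\Pi$,

$$V^*(h_0)-V^\Pi(h_0)=\mathbb E^\Pi\sum_{t\ge0}\gamma^t\big(V^*(h_t)-Q^*(h_t,a_t)\big).\tag{1}$$

### 2.2 Approximation Setup

The agent sees each history-action pair through a *label* $\psi(h,a)\in X$. A label can be an abstract state-action pair, a feature vector, or the input of a network. The agent approximates $Q^*$ by $q\circ\psi$, with $q$ taken from a class $F\subseteq\mathbb R^X$.

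Its data follow a distribution $B$ on $\mathcal H\times\mathcal A$. We also write $B$ for the induced distribution on labels. Conditioned on a label, $B$ is the stochastic inverse of [11].

**Assumption 1 (Labels).** The set $X$ is finite, and $B(x)>0$ for every $x\in X$.

**Assumption 2 (Closed class with bias).** The class $F$ is nonempty and closed, and $q+c\in F$ for all $q\in F$ and $c\in\mathbb R$.

Both assumptions hold throughout. A *problem* is a tuple $(P,\gamma,\psi,B)$. It is *realizable* if $Q^*=f\circ\psi$ for some $f\in F$. The quantitative results use one further normalization.

**Assumption 3 (Bounded oscillation).** Every $q\in F$ has $\operatorname{osc}q\le1$.

## 3 Motivation for Lipschitz Homomorphisms

**Three-State Chain.** The following is a variant of an example in [18]. Let $X=\{0,1,2\}$, with one action and transitions $0\to0$, $1\to2$ and $2\to2$. All rewards are zero, so $Q^*=0$. Let $B=(2/5,2/5,1/5)$, and let $F$ consist of the lines $b+\alpha x$ with $|\alpha|\le1/2$.

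A line with slope $\alpha$ produces the targets $\gamma b+\gamma\alpha\,(0,2,2)$. Their weighted regression slope is $8\gamma\alpha/7$. If $\gamma>7/8$, every nonzero starting slope therefore grows to $\pm1/2$ and stays there.

**Enlarged Class.** Now allow every function with $|q(x)-q(x')|\le|x-x'|/2$. These are the same pairwise bounds that the lines obey. The new members include kinked functions such as $(x\wedge1)/2$, the minimum of two lines. By Theorem 4, the iteration now converges to $Q^*$ for every $\gamma$ and $B$.

We will show that missing minima and maxima account for every failure of this kind, and that each missing one can be turned into a failure.

## 4 Key Elements to Go Beyond Aggregation

### 4.1 Surrogate Solutions

Define the averaged targets and the set of least-squares fits by

$$(T_Bq)(x):=\mathbb E_B\Big[r+\gamma\max_{a'}q(\psi(h',a'))\ \Big|\ \psi(h,a)=x\Big],$$

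$$\operatorname{Fit}_B(y):=\arg\min_{q\in F}\sum_xB(x)\,(q(x)-y(x))^2.$$

Fits exist by Assumptions 1 and 2. Because of the bias term, every $q\in\operatorname{Fit}_B(y)$ satisfies $B(q-y)=0$, and $\operatorname{Fit}_B(y+c)=\operatorname{Fit}_B(y)+c$.

*Fitted Q-iteration* chooses $q_{k+1}\in\operatorname{Fit}_B(T_Bq_k)$. A *surrogate solution* is a fixed point, that is, a function $q\in\operatorname{Fit}_B(T_Bq)$. When $F$ is the full table on abstract state-action pairs and every abstract action is always available, this is the optimal action-value function of the surrogate MDP of [11].

In a realizable problem, $f$ is a surrogate solution. We call $F$ **safe** if, in every realizable problem, it is the only one.

A problem has *coverage* $C$ if, for all $(h,a)$ and every deterministic policy $\Pi$, the distribution of the next label $\psi(h',\Pi(h'))$ is at most $C\cdot B$. A small $C$ is a strong form of the requirement that the data be exploratory.

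For statements about policies we also use $F^+:=F\times\mathbb R^3$. This is $F$ with three additional labels, each given its own table entry.

### 4.2 Lattice Defect and Capacity

The **lattice defect** of $F$ is

$$\kappa(F):=\sup_{\mu}\ \sup_{f_1,f_2\in F}\ \max_{g\in\{f_1\wedge f_2,\ f_1\vee f_2\}}\ \min_{q\in F}\ \mu|q-g|,$$

where $\mu$ ranges over distributions on $X$ with full support. It is zero exactly when $F$ is closed under $\wedge$ and $\vee$.

The **capacity** of $F$ at scale $\varepsilon$ is the largest size of a set $Y\subseteq X$ with the following property. For every $S\subseteq Y$, some $q\in F$ is at least $\varepsilon/4$ on $S$ and at most $-\varepsilon/4$ on $Y\setminus S$. The capacity is at least one, and at most the VC dimension of the sets $\{q>0\}$.

## 5 Main Results

### 5.1 Lipschitz Homomorphisms

For $d:X\times X\to\mathbb R\cup\{\infty\}$, let

$$F_d:=\{q\in\mathbb R^X:\ q(x)-q(x')\le d(x,x')\text{ for all }x,x'\}.$$

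When $F_d$ is nonempty, we call $(\psi,d)$ a *Lipschitz homomorphism*. Taking $d=0$ within cells and $d=\infty$ between cells gives an ordinary aggregation. A metric, or a power of one, gives a Lipschitz or Hölder class. Taking $d(x,x')=0$ for $x\preceq x'$, and $\infty$ otherwise, gives the monotone functions on a partial order.

The guarantee of [11] extends to all these classes.

**Theorem 4 ($F_d$).** *Let $F=F_d$. Every problem has exactly one surrogate solution $q^*$, and fitted Q-iteration converges to it from every start. If $|Q^*-f\circ\psi|\le\varepsilon$ for some $f\in F$, then*

$$|Q^*-q^*\circ\psi|\le2\varepsilon H\qquad\text{and}\qquad V^*-V^{\Pi}\le4\varepsilon H^2$$

*for every policy $\Pi$ that is greedy for $q^*\circ\psi$.*

*Proof.* See Appendix A.

Our first main result is the converse.

**Theorem 5 (Classification).** *The following are equivalent.*

1. *$F$ is safe.*
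2. *In every problem realizable by $F^+$, fitted Q-iteration over $F^+$ started at zero has only optimal greedy policies after finitely many iterations.*
3. *$F$ is closed under $\wedge$ and $\vee$.*
4. *$F=F_d$, where $d(x,x'):=\sup_{q\in F}\,(q(x)-q(x'))$.*

*Proof.* See Appendix A.

Suppose that $F$ is also closed under multiplication by real numbers. This holds for a linear space, and for the closure of a network class with an unconstrained output layer. Then $d$ takes only the values $0$ and $\infty$, and $d=0$ is an equivalence relation. Such a class is therefore safe exactly when it is a full lookup table on a partition of the labels.

### 5.2 Approximately Safe Classes

Theorem 5 leaves open whether failures need extreme horizons or very poor data. The next two theorems answer this in terms of the defect.

**Theorem 6 (Small $\kappa$).** *Let Assumption 3 hold. In a realizable problem with coverage $C$, every surrogate solution $q$ satisfies*

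$$\sqrt{B(q-f)^2}\le H\sqrt{20\,C\,\kappa(F)}.$$

*Proof.* See Appendix A.

**Theorem 7 (Large $\kappa$).** *Let Assumption 3 hold, let $0<80\rho<\kappa(F)$, and let $H\ge1/\rho$.*

*(i) There is a realizable problem with one action, rewards in an interval of length 2, and every next-label distribution between $\rho B$ and $\rho^{-2}B$, which has a surrogate solution $q$ with*

$$|B(q-f)|\ge6\rho H\qquad\text{and}\qquad\operatorname{osc}(q-f)\ge14\rho.$$

*(ii) There is a problem realizable by $F^+$, with three actions, rewards in $[-2,7]$ and coverage $2\rho^{-2}$, in which fitted Q-iteration over $F^+$ started at zero converges. Its limit and all iterates from the second on have the same greedy policy $\Pi$, up to duplicate actions, and*

$$V^*(h_0)-V^\Pi(h_0)\ge4\rho H.$$

*Both environments are finite MDPs.*

*Proof.* See Appendix A.

In (i), the stationary distribution also lies between $\rho B$ and $\rho^{-2}B$. The data are thus on-policy up to factors that depend only on the defect. Part (ii) shows that the failure can arise from the usual initialization, and that it then costs a fixed amount of reward per step.

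Let $R(F)$ be the infimum of $\max\{H,C\}$ over realizable problems having a surrogate solution with root-mean-square error at least one. Theorems 6 and 7(i) give

$$\big(20\,\kappa(F)\big)^{-1/3}\ \le\ R(F)\ \le\ \big(80/\kappa(F)\big)^2.\tag{2}$$

### 5.3 Classes of Small Capacity

The purpose of a parametric class is to distinguish far more inputs than it has parameters. Our last theorem shows that this forces a large defect. Call $F$ *symmetric* if $-F=F$.

**Theorem 8 (Capacity).** *Let $F$ be symmetric, satisfy Assumption 3, and have capacity $p$ at scale $\varepsilon>0$. Then at least one of the following holds.*

*(a) The labels can be partitioned into fewer than $6p$ cells such that every $q\in F$ varies by at most $2\varepsilon$ on each cell.*

*(b) The defect satisfies*
$$\kappa(F)\ge\frac{\varepsilon}{2688\,\lceil\log_26p\rceil}.$$

*The logarithm is necessary. For $\varepsilon=1/3$ there are such classes, with arbitrarily large $p$, for which (a) fails and $\kappa(F)\le2/\log_2p$.*

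*Proof.* See Appendix A.

Combining Theorems 7 and 8 gives the following.

**Corollary 9.** *Let $F$ be as in Theorem 8. Then either one partition of the labels into fewer than $6p$ cells is $2\varepsilon$-Q-uniform in every realizable problem, or both failures of Theorem 7 occur with*

$$\rho=\frac{\varepsilon}{2^{18}\lceil\log_26p\rceil}.$$

For example, take a ReLU architecture with $W$ weights on $X=\{0,1\}^n$ and a free output bias. Constrain the other weights in any way that keeps the class symmetric, enforces Assumption 3, and permits the coordinate functions $x\mapsto x_i$. Let $F$ be the closure of this class.

Its VC dimension is $O(W^2\log W)$ before taking the closure [2], and this bounds the capacity of $F$. With $\varepsilon=1/3$, alternative (a) would need $2^n$ cells, so it fails when $W\le2^{n/3}$ and $n$ is large. Hence *every* such architecture has a wrong surrogate solution in a realizable problem with horizon $O(\log W)$ and coverage $O(\log^2W)$.

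## 6 Discussion, Outlook and Conclusion

**Versus Q-Uniform Homomorphisms.** The results of [8, 11], and the online guarantees of [5], show that aggregation is sufficient. Theorem 5 gives the exact reach of the guarantee that holds for every weighting. The Lipschitz extension proposed in [11], with asymmetric distances allowed, is the last one possible under our assumptions.

**Versus Averagers.** Gordon [7] showed that fitting operators which do not expand the supremum norm are stable, and that expansion can cause failure. Our two-destination chain in Lemma 12 is in that spirit. It is also known that projection onto a closed *convex* set preserves order exactly when the set is a sublattice [14]; isotonic regression is the classical example [16]. Our converse treats nonconvex classes, keeps $Q^*$ inside the class, and controls horizon and coverage independently of $|X|$.

**Versus Completeness.** The inherent Bellman error [4, 12] depends on the unknown environment, whereas the defect depends only on the class. By (2), any other property of a class that guarantees accurate surrogate solutions up to a large horizon and coverage must imply a small defect.

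**Versus Information-Theoretic Bounds.** Lower bounds such as [6] apply to all algorithms, for specially constructed classes. Ours apply to all classes satisfying our assumptions, for the standard algorithm. Other algorithms can succeed under realizability and strong coverage [20].

### 6.1 Outlook

**Other Fitting Rules.** We treat unpenalized least squares over the class that is assumed to contain $Q^*$. Corollary 9 does not cover penalized fits, or fits over a larger class for which only the smaller one must be recovered.

**Classes Without Bias.** The bias term is used throughout the necessity proofs. We have not classified the safe classes that lack it.

**Sharper Constants.** The exponents in (2) do not match, and the constant in Corollary 9 is far from practical. The results concern worst-case environments and do not say how often failure occurs in applications.

### 6.2 Conclusion

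Among closed classes with a bias term, least-squares Q-iteration is safe under realizability exactly for Lipschitz homomorphisms. A symmetric class of bounded oscillation that is substantially more compact than aggregation already fails at polylogarithmic horizon and distribution shift.

## A Omitted Proofs

### A.1 Proof of Theorem 4

The argument combines order preservation [14, 16] with the contraction argument of [7].

The class $F_d$ is closed and convex, so fits are unique. It is also closed under $\wedge$ and $\vee$. Let $y\le y'$ have fits $q$ and $q'$. At each label,

$$(q\wedge q'-y)^2+(q\vee q'-y')^2\le(q-y)^2+(q'-y')^2.$$

Indeed, the two sides agree where $q\le q'$, and elsewhere the right side is larger by $2(q-q')(y'-y)\ge0$. Averaging over $B$ shows that $q\wedge q'$ is also a fit of $y$. Hence $q\le q'$.

Thus $\operatorname{Fit}_B$ preserves order and commutes with adding constants, so it does not expand the supremum norm. Since $T_B$ is a $\gamma$-contraction, so is $\operatorname{Fit}_B\circ T_B$. This proves existence, uniqueness and convergence.

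Let $\delta:=\sup|q^*\circ\psi-Q^*|$. The Bellman equation gives $|T_Bq^*-f|\le\gamma\delta+\varepsilon$. Since $f$ is its own fit, also $|q^*-f|\le\gamma\delta+\varepsilon$. Therefore $\delta\le\gamma\delta+2\varepsilon$, which gives $\delta\le2\varepsilon H$.

A greedy action $a$ satisfies $V^*(h)-Q^*(h,a)\le2\delta$, and (1) completes the proof. ∎

### A.2 Proof of Theorem 5

Lemma 10 gives $3\Rightarrow4$, and Theorem 4 with $\varepsilon=0$ gives $4\Rightarrow1$.

For $4\Rightarrow2$, note that $F^+$ is also of the form $F_d$, with infinite distances to and from each new label. By Theorem 4, the iterates converge to the true values. There are finitely many labels, so eventually the iterates respect every strict inequality between true values. From then on, all greedy actions are optimal.

Now suppose that statement 3 fails, so that some minimum or maximum $g$ of $f_1,f_2\in F$ lies outside $F$. Let $\mu$ be uniform and let $q\in\operatorname{Fit}_\mu(g)$. Then $\mu|q-g|>0$.

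Multiplying the class and all rewards by one positive constant affects neither statement 1 nor statement 2. We may therefore assume that $f_1$, $f_2$ and $q$ have oscillation at most one. Lemma 11 then applies for some $\rho>0$. Lemma 12 refutes statement 1, and Lemma 13 refutes statement 2. ∎

### A.3 Proof of Theorem 6

Put $\kappa:=\kappa(F)$, $u:=q-f$ and $y:=T_Bq$. Define

$$M:=\sup_{h,a}\ \mathbb E\Big[\max_{a'}|u(\psi(h',a'))|\ \Big|\ h,a\Big],\qquad t:=\gamma M.$$

Since $T_Bf=f$, we have $|y-f|\le t$ and $\gamma\min u\le y-f\le\gamma\max u$. Hence $\operatorname{osc}(q-y)\le4$. As $B(q-y)=0$, it follows that $|q-y|\le4$.

Let $g:=q\wedge(f+t)$. Wherever $g\ne q$, we have $y\le g<q$. So $|g-y|\le4$ everywhere, and

$$(q-y)^2\ge(g-y)^2+(u-t)_+^2.\tag{3}$$

Let $g'\in F$ minimize $B|g'-g|$, so that $B|g'-g|\le\kappa$. The difference $g'-g$ cannot have a constant strict sign, since a shift would then improve it. Its oscillation is at most 2, so $|g'-g|\le2$. Because $q$ is a fit of $y$,

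$$B(q-y)^2\le B(g'-y)^2\le B(g-y)^2+(2\cdot4+2)\,\kappa.$$

With (3), this gives $B(u-t)_+^2\le10\kappa$. The same argument with $q\vee(f-t)$ treats $-u$. Adding the two bounds,

$$B(|u|-t)_+^2\le20\kappa.$$

Apply the coverage condition to a policy that maximizes $|u(\psi(h',\cdot))|$. By Jensen's inequality, $M\le\gamma M+\sqrt{20C\kappa}$, so $M\le H\sqrt{20C\kappa}$. Since $C\ge1$,

$$\sqrt{Bu^2}\le\gamma M+\sqrt{20\kappa}\le H\sqrt{20C\kappa}.\qquad∎$$

### A.4 Proof of Theorem 7

By the definition of the defect, there are $\mu$, $f_1$, $f_2$ and $g$ such that $\mu|q-g|\ge80\rho$ for every $q\in F$. In particular this holds for $q\in\operatorname{Fit}_\mu(g)$. So Lemma 11 applies, and parts (i) and (ii) are Lemmas 12 and 13. ∎

### A.5 Proof of Theorem 8

**The dichotomy.** By symmetry, $d(x,x'):=\sup_{q\in F}(q(x)-q(x'))$ is a pseudometric. Choose a maximal set of labels with pairwise distances greater than $\varepsilon$. If it has fewer than $6p$ elements, assign each label to a nearest element. This gives (a).

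Otherwise, take $k:=6p$ of its elements $x_1,\dots,x_k$. Suppose for a contradiction that

$$\kappa(F)<\bar\kappa:=\frac{\varepsilon}{2688\lceil\log_2k\rceil}.$$

Fix a pattern $\sigma\in\{0,1\}^k$. For all $i,j$, separation and the bias term give $f_{ij}\in F$ with

$$f_{ij}(x_i)=\varepsilon\sigma_i,\qquad f_{ij}(x_j)\le\varepsilon\sigma_j.$$

Then $g:=\max_i\min_jf_{ij}$ satisfies $g(x_i)=\varepsilon\sigma_i$ for every $i$. It is computed by a formula of binary minima and maxima of depth $2\lceil\log_2k\rceil$.

By Lemma 14, there is a random $\xi\in F$ such that, at each label, $|\xi-g|\le\varepsilon/4$ with probability at least $23/24$. Some realization $\xi_\sigma$ therefore meets this bound at all $x_i$ outside an exceptional set of size at most $k/24$. Off that set, $\xi_\sigma-\varepsilon/2$ realizes $\sigma$ with margin $\varepsilon/4$.

Let $\operatorname{ent}$ denote binary entropy. There are at most $2^{k\operatorname{ent}(1/24)}\le2^{0.26k}$ possible exceptional sets, so one of them is shared by at least $2^{0.74k}$ patterns. On its complement, these give at least $2^{0.74k-k/24}>2^{0.69k}$ distinct patterns, each realized with margin $\varepsilon/4$.

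This family of patterns shatters no set larger than $p$. By Sauer's lemma [17], its size is at most

$$\sum_{i\le p}\binom ki\le2^{k\operatorname{ent}(1/6)}<2^{0.66k}.$$

This contradiction proves (b).

**Necessity of the logarithm.** Let $\ell\ge4$, $n:=2^\ell$ and $X:=\{0,1\}^n$. Let $G_0$ be the constant functions. For $1\le j\le\ell$, let $G_j$ consist of

- the functions $b+\alpha x_i$ with $b\in\mathbb R$ and $|\alpha|\le j/\ell$, and
- the minima and maxima of two members of $G_{j-1}$.

Let $F$ be the closure of $G_\ell$. It is symmetric and satisfies Assumptions 2 and 3.

By induction on $j$, every member of $G_j$ is within $1/\ell$ of a member of $G_{j-1}$ in the supremum norm. Hence the minimum or maximum of two members of $G_\ell$ is within $1/\ell$ of $G_\ell$. This gives $\kappa(F)\le1/\ell$.

For $q\in G_\ell$, the set $\{q>0\}$ is described by an AND/OR formula of depth $\ell$ over literals and constants. There are at most $(4n+4)^n$ such formulas. Taking the closure creates no new sign patterns with positive margin, so

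$$p\le n(\ell+3)\le n^2.$$

It follows that $\kappa(F)\le2/\log_2p$ and $6p<2^n$.

The class contains every coordinate function. For $\varepsilon=1/3$, the cells in (a) would therefore be singletons, so (a) fails. Thus (b) holds, and $\kappa(F)\le1/\ell$ forces $p\to\infty$ as $\ell\to\infty$. ∎

## B Lemmas

The first lemma is the lattice argument from the Stone–Weierstrass theorem [19].

**Lemma 10.** *If $F$ is closed under $\wedge$ and $\vee$, then $F=F_d$ for the function $d$ of Theorem 5.*

*Proof.* Clearly $F\subseteq F_d$. Let $g\in F_d$ and $\eta>0$. For all $x,x'$, the definition of $d$ and the bias term give $f_{xx'}\in F$ with $f_{xx'}(x)=g(x)$ and $f_{xx'}(x')\le g(x')+\eta$. The function $\max_x\min_{x'}f_{xx'}$ belongs to $F$ and lies between $g$ and $g+\eta$. Since $F$ is closed, $g\in F$. ∎

The next lemma turns a missing minimum into a regression problem in which fitting amplifies the error. The idea is to add data that the current fit already explains. This moves the targets without changing the fit, even for a nonconvex class.

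**Lemma 11 (Amplification).** *Let $g$ be the minimum or maximum of $f_1,f_2\in F$, let $\mu$ have full support, and let $q\in\operatorname{Fit}_\mu(g)$. Suppose that $f_1,f_2,q$ have oscillation at most one, and that $\mu|q-g|\ge80\rho>0$.*

*Then there are $f\in\{f_1,f_2\}$, a function $y$, and full-support distributions $B,\nu_+,\nu_-$ on $X$ such that, with $u:=q-f$ and $e:=y-f$:*

1. *$\operatorname{Fit}_B(y)=\{q\}$ and $|y-q|\le2$;*
2. *$\rho B\le\nu_\pm\le\rho^{-2}B$;*
3. *$D:=\nu_+u-\nu_-u$ satisfies $\operatorname{osc}e+14\rho\le D\le2$.*

*Proof.* It suffices to treat $g=f_1\wedge f_2$. The other case follows by negating all functions and exchanging $\nu_+$ and $\nu_-$.

**Choice of $f$.** We have $\mu(q-g)=0$ and $\operatorname{osc}(q-g)\le2$. Hence $|q-g|\le2$, $\rho\le1/40$ and $\mu(q-g)_+\ge40\rho$. Since $(q-g)_+=\max_i(q-f_i)_+$, we can choose $f\in\{f_1,f_2\}$ with

$$\mu u_+\ge20\rho.$$

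Also $u\le q-g\le2$, so $\mu u\le0$ and $\min u\le0$. Let $x_-$ be a minimizer of $u$.

**Weights and targets.** Put $\theta_0:=u/(q-g)$ where $u>0$, and $\theta_0:=0$ elsewhere. Then $0\le\theta_0\le1$. Define

$$w(x):=\frac{\mu(x)}{\rho+(1-2\rho)\theta_0(x)}+\mathbf 1[x=x_-],\qquad\theta:=\frac\mu w,\qquad y:=q+\theta\,(g-q).$$

Let $B$ be $w$ normalized. We have $w>\mu$ and $\sum_xw(x)\le2/\rho$, so $w\le2B/\rho$. We also have $|\theta-\theta_0|\le\rho$ everywhere. At $x_-$ this holds because $\theta_0=0$ and $0<\theta\le\rho$.

Since $wy=\mu g+(w-\mu)q$ at each label, every $v\in\mathbb R^X$ satisfies

$$\sum_xw\,(v-y)^2=\sum_x\mu\,(v-g)^2+\sum_x(w-\mu)(v-q)^2+\text{const}.$$

Over $F$, the function $q$ minimizes the first sum on the right and uniquely minimizes the second. Together with $|y-q|\le|g-q|$, this proves claim 1.

Next, $e=u-\theta(q-g)$, while $u-\theta_0(q-g)=u\wedge0$. Thus $|e-u\wedge0|\le2\rho$, and

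$$\operatorname{osc}e\le-\min u+4\rho.\tag{4}$$

**The two distributions.** Let $\mu_+(x):=\mu(x)u_+(x)/\mu u_+$, and let $\mu_-$ be the point mass at $x_-$. Put

$$\nu_\pm:=(1-\rho)\mu_\pm+\rho B.$$

We have $\mu_+\le\mu/(10\rho)\le\rho^{-2}B$ and $\mu_-\le w\le\rho^{-2}B$. This proves claim 2.

By Jensen's inequality, $\mu_+u=\mu(u_+^2)/\mu u_+\ge20\rho$. Since $\operatorname{osc}u\le2$,

$$2\ge D=(1-\rho)(\mu_+u-\min u)\ge18\rho-\min u.$$

With (4), this proves claim 3. ∎

In the next two lemmas, the state of the MDP is the last observation. Rewards and transitions depend only on the label. Any data distribution with the stated label marginal can therefore be used.

**Lemma 12 (Evaluation).** *Given the objects of Lemma 11 and $H\ge1/\rho$, the conclusion of Theorem 7(i) holds.*

*Proof.* By claim 3, $\gamma D\ge\operatorname{osc}e+12\rho$. Hence the constants $c$ for which

$$\gamma\,\nu_-u\le e+(1-\gamma)c\le\gamma\,\nu_+u\tag{5}$$

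form an interval of length at least $12\rho H$. Choose one with $|Bu+c|\ge6\rho H$.

By (5), for each $x$ there is a mixture $P_x$ of $\nu_+$ and $\nu_-$ with

$$\gamma P_xu=e(x)+(1-\gamma)c.$$

Consider the chain on $X$ in which state $x$ has label $x$, transition distribution $P_x$ and reward $f(x)-\gamma P_xf$. Its value function is $f$, and its rewards lie in an interval of length 2. Claim 2 gives $\rho B\le P_x\le\rho^{-2}B$. Moreover,

$$T_B(q+c)(x)=f(x)+\gamma(P_xu+c)=y(x)+c.$$

By claim 1, $q+c$ is a surrogate solution. Its error $u+c$ has the required mean, and its oscillation is at least $D\ge14\rho$. ∎

**Lemma 13 (Control).** *Given the objects of Lemma 11 and $H\ge1/\rho$, the conclusion of Theorem 7(ii) holds.*

*Proof.* Shift $q$ and $y$ by the same constant so that $0\le q\le1$. This preserves claims 1–3. Put

$$G:=\gamma D-2\rho,\qquad\lambda(x):=1-\frac{e(x)-\min e}{\gamma G}.$$

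By claim 3, $\gamma G\ge D-6\rho\ge\operatorname{osc}e+8\rho$. Therefore

$$0<\lambda\le1\qquad\text{and}\qquad\gamma\lambda G\ge8\rho.\tag{6}$$

**The environment.** Call the additional labels $z_0,z_1,z_2$. The states are the elements of $X$, two hubs and a sink.

- State $x\in X$ offers only the label $x$.
- The *narrow* hub offers $z_0$ and $z_1$.
- The *wide* hub offers $z_0$, $z_1$ and $z_2$.
- The sink offers only $z_0$.

Duplicate actions as needed so that every state has three. The initial state is any element of $X$. The dynamics are as follows.

| Label | Reward | Next state |
|---|---|---|
| $x\in X$ | $y(x)+4$ | wide hub with probability $\lambda(x)$, otherwise narrow hub |
| $z_0$ | $0$ | sink |
| $z_1$ | $-\gamma\nu_+q$ | drawn from $\nu_+$ |
| $z_2$ | $-\gamma\nu_-q-2\rho$ | drawn from $\nu_-$ |

All rewards lie in $[-2,7]$. Give the data weight $B/2$ on $X$ and $1/6$ on each additional label. By claim 2, the problem has coverage $2\rho^{-2}$.

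**Realizability.** Define

$$v:=\frac{\gamma\,(4+\gamma G+\min e-\nu_+u)}{1-\gamma^2},\qquad c^*:=4+\gamma v+\gamma G+\min e.$$

We have $v\ge0$, because $\min e\ge\min u-2\ge\nu_+u-4$. We claim that

$$Q^*(x)=f(x)+c^*,\quad Q^*(z_0)=0,\quad Q^*(z_1)=v,\quad Q^*(z_2)=v+G.$$

Under these values, the narrow and wide hubs are worth $v$ and $v+G$. The Bellman backup at $x$ is

$$y(x)+4+\gamma v+\gamma\lambda(x)G=f(x)+c^*.$$

At $z_1$ it is $\gamma(c^*-\nu_+u)=v$. At $z_2$ it is $\gamma(c^*-\nu_-u)-2\rho=v+G$. At $z_0$ it is zero. This proves the claim, so the problem is realizable by $F^+$.

**The iteration.** Start at $q_0=0$. The fit over $F^+$ treats $X$ and the three additional labels separately, and $q_k(z_0)=0$ for all $k$. Suppose that

$$q_k(z_2)\le\max\{0,q_k(z_1)\}.\tag{7}$$

Then both hubs have the same estimated value, so the target on $X$ is $y$ plus a constant. By claim 1,

$$q_{k+1}=q+c_{k+1}\text{ on }X,\qquad c_{k+1}:=4+\gamma\max\{0,q_k(z_1)\}.$$

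Condition (7) holds for $k=0$. It holds for $k=1$ because the reward of $z_2$ is negative. For $k\ge2$, induction gives

$$q_k(z_1)=\gamma c_{k-1}>0,\qquad q_k(z_2)=\gamma c_{k-1}-2\rho,$$

so (7) continues to hold. It follows that $c_{k+1}=4+\gamma^2c_{k-1}$ for $k\ge2$, and the iterates converge.

**The loss.** For $k\ge2$, and in the limit, the greedy policy chooses $z_1$ at both hubs. At the wide hub this choice is suboptimal by $G$. The policy visits a hub at every odd time, so (1) and (6) give

$$V^*(h_0)-V^\Pi(h_0)\ge\frac{8\rho}{1-\gamma^2}\ge4\rho H.\qquad∎$$

The defect bounds only an average error. Composing approximations directly would therefore accumulate error in proportion to the *size* of a formula. The last lemma reduces this to its *depth*, by adapting von Neumann's majority construction for unreliable gates [13].

**Lemma 14 (Noisy gates).** *Let $\bar\kappa>\kappa(F)$. Let $g$ be computed from members of $F$ by a formula of binary minima and maxima of depth at most $\ell$. Then there is a finitely supported random $\xi\in F$ with*

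$$\Pr\big[\,|\xi(x)-g(x)|>336\,\bar\kappa\,\ell\,\big]\le\tfrac1{24}\qquad\text{for every }x\in X.$$

*Proof.* **One gate.** Let $g$ be the minimum or maximum of two members of $F$. We claim that some finitely supported random $\zeta\in F$ satisfies

$$\mathbb E|\zeta(x)-g(x)|\le\bar\kappa\qquad\text{for every }x.\tag{8}$$

Otherwise, the convex hull of the vectors $|q-g|$, for $q\in F$, is disjoint from $\{v\in\mathbb R^X:v\le\bar\kappa\}$. A separating hyperplane then gives a distribution $\mu$ with $\mu|q-g|\ge\bar\kappa$ for all $q\in F$. Mixing $\mu$ with a sufficiently small uniform component contradicts $\kappa(F)<\bar\kappa$.

Call the operation that returns $\zeta$ a *noisy gate*. Its output is in $F$, so noisy gates can be composed.

**Induction on depth.** The case $\ell=0$ is immediate. Let $g=g_1\wedge g_2$; the maximum is treated in the same way. Put $t:=336\bar\kappa(\ell-1)$, and let $\xi_1,\xi_2$ be the random functions given for $g_1,g_2$ by the induction hypothesis.

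Draw three independent copies of $(\xi_1,\xi_2)$. Take the minimum of each pair, and then the median of the three results. Since

$$\operatorname{med}(a,b,c)=(a\wedge b)\vee\big((a\vee b)\wedge c\big),$$

this circuit has seven gates.

Fix $x$, and first suppose that the gates are exact. Each of the three minima differs from $g(x)$ by more than $t$ with probability at most $1/12$, independently. The median does so only if at least two of them do. This has probability at most $3/144=1/48$.

Now use noisy gates on the same inputs, and call the output $\xi$. Minimum and maximum are 1-Lipschitz in the supremum norm of their arguments. The output at $x$ therefore changes by at most the sum of the seven errors made by the individual gates. By (8) and Markov's inequality, this sum exceeds $336\bar\kappa$ with probability at most $7/336=1/48$.

A union bound completes the induction. ∎

## C List of Notation

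| Symbol | Meaning |
|---|---|
| $\gamma$, $H$ | discount factor and horizon $1/(1-\gamma)$ |
| $\psi$, $X$ | labeling of history-action pairs, and set of labels |
| $F$, $F^+$ | function class, and the class with three additional table entries |
| $F_d$ | functions with $q(x)-q(x')\le d(x,x')$ |
| $B$, $C$ | data distribution and coverage |
| $T_B$, $\operatorname{Fit}_B$ | averaged one-step targets and least-squares fits |
| $\operatorname{osc}g$, $\nu g$ | oscillation of $g$, and mean of $g$ under $\nu$ |
| $\kappa(F)$, $p$ | lattice defect and capacity |
| $R(F)$ | least horizon and coverage at which an error of one occurs |
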